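\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[top=2.5cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}

\title[Model comparison with proportionally many regressors]{Model comparison for generalized linear models with dependent responses and proportionally many regressors}
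\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an expansion of the logarithmic marginal quasi-likelihood of a generalized linear model that remains valid when the number $p$ of regressors is proportional to the sample size $n$. The prior is Gaussian and the variance function is bounded, as in logistic regression. Nothing is assumed about the responses. The leading term is the expectation propagation approximation. We prove that its defining equations have exactly one solution for every data set, and we bound its error by an explicit function of the design and the prior. Suppose that $p=O(n)$, that the coefficients have independent priors with variances $O(1/n)$, and that the regressors are either lags of a centered i.i.d.\ sub-Gaussian series or centered i.i.d.\ Gaussian vectors with bounded covariance. Then the error is $o_p(n)$, uniformly over all response sequences and all $2^p$ submodels. In the same setting the Laplace approximation can be wrong by a positive multiple of $n$. The resulting information criterion agrees with the Bayes rule when the posterior odds are exponentially large.
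\end{abstract}

\maketitle

\section{Introduction}

Generalized linear models (GLMs, McCullagh and Nelder \cite{MN}) are often fitted to time series by taking many past values of an input as regressors. The responses are then dependent, the working model is rarely correct, and the number of candidate lags need not be small compared with the length of the record.

Let $\bY_n=(Y_1,\dots,Y_n)'$ be the responses and $\bX_n=(X_1,\dots,X_n)'$ the $n\times p$ design, where the prime denotes transposition. A Bayesian candidate model consists of a logarithmic quasi-likelihood $\HH_n$, a prior $\pi$ on its parameter, and a prior weight. Its posterior probability is proportional to that weight times the marginal quasi-likelihood
\[
\mm_n=\int\exp\{\HH_n(\theta)\}\,\pi(d\theta).
\]
Bayesian model comparison therefore comes down to evaluating $\log\mm_n$. Schwarz \cite{Sch} obtained the BIC by Laplace's method, and Lv and Liu \cite{LL} treated misspecified GLMs. For misspecified GLMs with exponentially mixing data and fixed $p$, Eguchi \cite{Egu} proved that
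\begin{equation}\label{eguchi}
\log\mm_n=\HH_n(\hat\theta_n)+\log\pi(\hat\theta_n)+\frac p2\log2\pi-\frac12\log\det\{-\partial_\theta^2\HH_n(\hat\theta_n)\}+o_p(1),
\end{equation}
where $\hat\theta_n$ maximizes $\HH_n$. He derived the quasi-Bayesian information criterion (QBIC) from this expansion; see also Eguchi and Masuda \cite{EM}. The right-hand side of \eqref{eguchi} can be computed without knowing how the data depend on each other or how the model is wrong.

One example in \cite[Section 4.3]{Egu} is a logistic regression on $X_j=(Z_j,\dots,Z_{j-p+1})'$, with an open-ended list of orders $p$. We ask what should replace \eqref{eguchi} when $p$ is comparable to $n$. In this range Laplace's method can have an error of order $n$, which is the order of $\log\mm_n$ itself (Proposition \ref{laplace}).

Our answer is the approximation $\Psi_n$ given by the expectation propagation (EP) equations of Opper and Winther \cite{OW00,OW05} and Minka \cite{Min}. For Gaussian priors and GLMs with a bounded variance function, we prove the following.
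\begin{itemize}
\item[(a)] The EP equations have exactly one solution, for every design and every response vector (Theorem \ref{unique}).
\item[(b)] The error $|\log\mm_n-\Psi_n|$ satisfies an explicit finite-sample bound that does not involve the responses (Theorem \ref{bound}).
\item[(c)] Let $p=O(n)$ and let the coefficients have independent priors with variances $O(1/n)$. For lags of a centered i.i.d.\ sub-Gaussian series, and for centered i.i.d.\ Gaussian rows with bounded covariance,
\[
\log\mm_n=\Psi_n+o_p(n)
\]
uniformly over all $\bY_n\in\R^n$ and all subsets of regressors (Theorem \ref{main}).
\end{itemize}
Since (c) is uniform, the responses may be nonstationary, have long memory, or be arbitrary functions of the whole input series. The remainder is larger than that of \eqref{eguchi}: the result determines $n^{-1}\log\mm_n$, and it is meant for comparing large models.

Several lines of earlier work are related. Shun and McCullagh \cite{SM}, Barber {\it et al.} \cite{BDT} and Katsevich \cite{Kat} studied Laplace's method when $p$ grows more slowly than $n$. For proportional $p$ and designs with independent entries, the limit of the free energy is known for random labels (Shcherbina and Tirozzi \cite{ST}), for data drawn from the model and the prior (Barbier {\it et al.} \cite{BKMMZ}), and for a mismatched regression model (Barbier {\it et al.} \cite{BCPS}). Qiu and Sen \cite{QS} proved a Thouless--Anderson--Palmer formula for linear regression. Each of these results specifies how the responses are generated. Mukherjee {\it et al.} \cite{MQS} gave conditions on the design under which the naive mean-field approximation suffices for GLMs. Mallory {\it et al.} \cite{MHA} studied the risk of penalized logistic regression under block dependence and certain mixing conditions. A lag design is quite different, since its $np$ entries are made of only $n+p-1$ random variables. Simulations of Schr\"oder {\it et al.} \cite{SKK} show that its behavior changes when the responses are taken from the input series itself.

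For EP, Kuss and Rasmussen \cite{KR} found numerically that it approximates the marginal likelihood much better than Laplace's method. Opper {\it et al.} \cite{OPW} derived perturbative corrections, and Dehaene and Barthelm\'e \cite{DB15,DB18} proved accuracy results in fixed dimension. We know of no earlier proof of (a), (b) or (c).

The proofs use three known ideas. The first is a variance inequality of Cordero-Erausquin {\it et al.} \cite{CFM} and Harg\'e \cite{Har}, which turns out to be exactly what (a) requires. The second is to identify a free energy through a Hamilton--Jacobi or Polchinski equation (Mourrat \cite{Mou}, Bauerschmidt {\it et al.} \cite{BBD}). We obtain (b) by showing that the EP approximation nearly solves the equation satisfied by the exact integral. The third is Maurey's sampling argument (Pisier \cite{Pis}), which we use for (c) to show that certain gradients have low complexity, in the spirit of Chatterjee and Dembo \cite{CD}.

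Section 2 introduces the model and the EP equations. Section 3 states the expansion and its consequence for model selection, and Section 4 contains examples. The proofs are in Section 5 and in the Supplementary Material (Section 6).

\section{Expectation propagation for GLM with dependent responses}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\circ$ for the entrywise product, and $\preceq$ for the order on symmetric matrices. A vector that multiplies a matrix or another vector without a transpose is read as a diagonal matrix.

\subsection{Model setup}
As in \cite{Egu}, the working model has the logarithmic quasi-likelihood
\[
\HH_n(\theta)=\sum_{j=1}^n\{Y_jX_j'\theta-b(X_j'\theta)\},\qquad\theta\in\R^p .
\]

\begin{ass}\label{A1}
(i) The function $b$ is of class $C^2$, and $0\le b''\le B$ for some $B\in(0,\infty)$.

(ii) The prior is $N(0,\Omega)$, where $\Omega$ may be singular.
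\end{ass}

Part (i) holds for logistic regression with $B=1/4$ and for Gaussian regression with $B=1$. It excludes Poisson regression. A submodel is specified by giving some coefficients prior variance zero. Put
\[
x_j=\Omega^{1/2}X_j,\qquad\X=(x_1,\dots,x_n)',\qquad K=\X\X' .
\]
Thus $K$ is the prior covariance matrix of the linear predictors. An observation with $x_j=0$ contributes the constant $-b(0)$ to $\log\mm_n$. We give it the same contribution to $\Psi_n$ and omit it from all equations and matrices. Hence we may suppose that $x_j\ne0$ for every $j$.

\subsection{Existence and uniqueness of the solution}
Let $\phi(u;s,\tau)$ be the normal density with mean $s$ and variance $\tau>0$. Define
\[
\Lambda_j(s,\tau)=\log\int e^{Y_ju-b(u)}\phi(u;s,\tau)\,du .
\]
The normalized integrand is called the tilted density. Given $(s_j,\tau_j)$, denote its mean and variance by $m_j$ and $v_j$, and put
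\[
g_j=\partial_s\Lambda_j(s_j,\tau_j)=\frac{m_j-s_j}{\tau_j},\qquad\rho_j=\frac1{v_j}-\frac1{\tau_j}.
\]
By Lemma \ref{site} below, $0\le\rho_j\le B$. The EP equations for $(s,\tau)\in\R^n\times(0,\infty)^n$ are
\begin{equation}\label{EP}
s_j+\tau_jg_j=(Kg)_j,\qquad\tau_j=x_j'\Big(I+\sum_{l\ne j}\rho_lx_lx_l'\Big)^{-1}x_j,\qquad j=1,\dots,n .
\end{equation}
Here $N(s_j,\tau_j)$ plays the role of the posterior law of $X_j'\theta$ when the $j$th observation is left out. Only one-dimensional integrals occur in \eqref{EP}.

\begin{thm}\label{unique}
Under Assumption \ref{A1}, the system \eqref{EP} has exactly one solution for every $\bX_n$ and $\bY_n$.
\end{thm}

Theorem \ref{unique} is proved in the Supplementary Material. At the solution, define
\begin{equation}\label{Psi}
\Psi_n=\sum_{j=1}^n\Big\{\Lambda_j(s_j,\tau_j)+\frac12\tau_jg_j^2+\frac12\log(1+\rho_j\tau_j)\Big\}-\frac12g'Kg-\frac12\log\det\Big(I+\sum_{j=1}^n\rho_jx_jx_j'\Big).
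\end{equation}

\begin{rem}
Let $\Omega$ be invertible and put $\check\theta_n=\Omega\bX_n'g$. The last two terms of \eqref{Psi} are
\[
\log\pi(\check\theta_n)+\frac p2\log2\pi-\frac12\log\det\Big(\Omega^{-1}+\sum_{j=1}^n\rho_jX_jX_j'\Big),
\]
so \eqref{Psi} has the same shape as \eqref{eguchi}. If the second equation of \eqref{EP} is replaced by $\tau_j=0$, then $\check\theta_n$ becomes the posterior mode, $\rho_j$ becomes $b''(X_j'\check\theta_n)$, and \eqref{Psi} becomes the Laplace approximation at the mode.
\end{rem}

\section{An information criterion for proportionally many regressors}

\subsection{Stochastic expansion}
For a diagonal matrix $D$ with entries in $[0,B]$, let $R(D)$ be the correlation matrix corresponding to
\[
\Sigma(D)=\X(I+\X'D\X)^{-1}\X' .
\]
With $\lambda_i(\cdot)$ denoting eigenvalues, define
\[
\Delta=\sup_D\sum_i\min\big\{1,\,|\lambda_i(R(D)\circ R(D))-1|\big\},\qquad L=1+B\max_jK_{jj}.
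\]
Neither quantity involves $\bY_n$, and $0\le\Delta\le n$.

\begin{thm}\label{bound}
Under Assumption \ref{A1}, for all $n$, $p$, $\bX_n$ and $\bY_n$,
\[
|\log\mm_n-\Psi_n|\le\min\Big\{L\Delta\log\frac{en}{\Delta},\ \frac12\log\det(I+BK)\Big\},
\]
where the first expression is read as zero if $\Delta=0$.
\end{thm}

To estimate $\Delta$, note that setting to zero the rows and columns outside a set $J$ changes a matrix by rank at most $2|J^c|$. Weyl's inequality for singular values and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{Delta}
\Delta\le\sup_D\min_{J\subset\{1,\dots,n\}}\Big\{2|J^c|+\Big(n\sum_{j,k\in J,\ j\ne k}R_{jk}(D)^4\Big)^{1/2}\Big\}.
\end{equation}
In particular, $R(D)$ need not be close to $I$ in operator norm. Correlations of size $n^{-1/2}$ between all pairs give $\Delta=O(\sqrt n)$.

\begin{ass}\label{A2}
We have $p=O(n)$, and one of the following holds.
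\begin{itemize}
\item[(L)] $X_j=(Z_j,Z_{j-1},\dots,Z_{j-p+1})'$, where $(Z_a)_{a\in\mathbb Z}$ is an i.i.d.\ sub-Gaussian sequence with mean zero and variance one.
\item[(G)] $X_1,\dots,X_n$ are i.i.d.\ $N(0,\Gamma_n)$, where $\sup_n\|\Gamma_n\|<\infty$.
\end{itemize}
\end{ass}

Fix $\bar\sigma\in(0,\infty)$. For $\sigma\in[0,\bar\sigma]^p$, let $\mm_n(\sigma)$ and $\Psi_n(\sigma)$ correspond to
\begin{equation}\label{prior}
\Omega=n^{-1}\diag(\sigma_1^2,\dots,\sigma_p^2).
\end{equation}
This scaling keeps the prior variances of the linear predictors bounded. The family includes every subset of regressors and every bounded profile of shrinkage across lags.

\begin{thm}\label{main}
Under Assumptions \ref{A1} and \ref{A2},
\[
\varepsilon_n:=\sup_{\bY_n\in\R^n}\ \sup_{\sigma\in[0,\bar\sigma]^p}|\log\mm_n(\sigma)-\Psi_n(\sigma)|=o_p(n).
\]
In case {\rm(G)}, if $\liminf_n n^{-1}\tr\Gamma_n>0$ and $\sigma$ is restricted to $[\underline\sigma,\bar\sigma]^p$ with $\underline\sigma>0$, then the supremum is $O_p(\sqrt n\log^2n)$.
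\end{thm}

Accordingly, we define the expectation propagation information criterion by
\[
\mathrm{EPIC}(\sigma)=-2\Psi_n(\sigma).
\]

\subsection{Model selection consistency}
No law has been assumed for the responses, so the target of selection is the model preferred by the Bayes rule. Let $\MM_1,\dots,\MM_M$ have priors \eqref{prior} with $\sigma^{(1)},\dots,\sigma^{(M)}\in[0,\bar\sigma]^p$ and weights $\mathfrak p_1,\dots,\mathfrak p_M>0$. The number $M$ may grow arbitrarily fast. Let $\hat m$ minimize $\mathrm{EPIC}(\sigma^{(m)})-2\log\mathfrak p_m$.

\begin{cor}\label{select}
Under Assumptions \ref{A1} and \ref{A2}, whatever the conditional law of $\bY_n$ given $\bX_n$,
\[
P(\MM_{\hat m}|\bY_n)\ge e^{-2\varepsilon_n}\max_mP(\MM_m|\bY_n),\qquad\varepsilon_n=o_p(n).
\]
In particular, let $\mathcal M_n$ be sets of candidates such that, for some $c>0$ and with probability tending to one,
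\[
\max_{m\notin\mathcal M_n}P(\MM_m|\bY_n)\le e^{-cn}\max_mP(\MM_m|\bY_n).
\]
Then $P[\hat m\in\mathcal M_n]\to1$.
\end{cor}

This follows by applying Theorem \ref{main} to $\hat m$ and to a most probable model.

\section{Examples}

\subsection{Univariate time series models}
Consider logistic regression with design (L). Theorem \ref{main} applies when $Y_j$ follows a logit or probit model with any number of true lags. It also applies when the law of $Y_j$ depends on earlier responses or on a latent process with long memory. It allows feedback from the response to later regressors. For example, $Y_j=1\{Z_j>0\}$ and $\sigma_1=0$ give the regression of the sign of a series on its own past.

In \cite[Section 4.3]{Egu} the input is autoregressive. Let $U_j=aU_{j-1}+Z_j$ be stationary, and use the regressors $U_j,\dots,U_{j-p}$. Put $\theta_k=\vartheta_k-a\vartheta_{k-1}$ for $1\le k\le p+1$, where $\vartheta_0=\vartheta_{p+1}=0$ and $(\vartheta_1,\dots,\vartheta_p)$ has the prior \eqref{prior}. Then $\sum_k\theta_kU_{j-k+1}=\sum_k\vartheta_kZ_{j-k+1}$. Both $\mm_n$ and $\Psi_n$ depend on the design and the prior only through $K$, so Theorem \ref{main} applies to this prior. We make no claim of $o_p(n)$ accuracy for a serially correlated input with an isotropic prior, where neighboring linear predictors have correlations of order one.

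\subsection{Failure of the Laplace approximation}
Let $\tilde\theta_n$ be the posterior mode. The Laplace approximation that includes the curvature of the prior is
\[
\mathcal L_n=\HH_n(\tilde\theta_n)-\frac12\tilde\theta_n'\Omega^{-1}\tilde\theta_n-\frac12\log\det\Big(I+\sum_{j=1}^nb''(X_j'\tilde\theta_n)x_jx_j'\Big).
\]
It cannot replace $\Psi_n$ in Theorem \ref{main}, even for independent responses.

\begin{prop}\label{laplace}
Let $b(u)=\log(1+e^u)$ and $p/n\to c_0\in(0,\infty)$. Take design {\rm(L)} with standard normal $Z_a$, or design {\rm(G)} with $\Gamma_n=I$. Let the $Y_j$ be i.i.d.\ Bernoulli$(1/2)$, independent of the design, and let $\Omega=\sigma^2I/n$. For each sufficiently small fixed $\sigma>0$ there is a $c>0$ such that
\[
P[\log\mm_n-\mathcal L_n\ge cn]\to1 .
\]
\end{prop}

\section{Proofs}

We use three lemmas, which are proved in the Supplementary Material. The first concerns a single observation, whose index we omit. Let $u$ have the tilted density, and put
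\[
\xi=\frac{u-m}{\sqrt v},\qquad h=\rho v=1-\frac v\tau,\qquad\gamma=E\xi^3,\qquad\kappa=\frac{E\xi^4-1-\gamma^2}{2}.
\]

\begin{lem}\label{site}
Under Assumption \ref{A1}, we have $0\le\rho\le B$, and for all real $\alpha$ and $\zeta$,
\begin{gather}
h\alpha^2+\frac{(\zeta-\gamma\alpha)^2}{2\kappa}-\frac{(1-h)\zeta^2}{2}\ge0,\label{s1}\\
0<\kappa\le\frac1{1-h},\qquad\gamma^2\le2h\Big(\frac1{1-h}-\kappa\Big),\label{s2}\\
h+\frac{\gamma^2}{2\kappa}\le Bv.\label{s3}
\end{gather}
\end{lem}

Next we embed the problem in a family. Multiply the prior covariance by $t>0$, and add an offset $\eta\in\R^n$ to the linear predictors. The equations become
\begin{equation}\label{EPt}
s+\tau g=\eta+tKg,\qquad\tau_j=x_j'\Big(t^{-1}I+\sum_{l\ne j}\rho_lx_lx_l'\Big)^{-1}x_j .
\end{equation}
The proof of Theorem \ref{unique} shows that \eqref{EPt} has a unique solution, which is smooth in $(t,\eta)$. By the Sherman--Morrison formula, the second equation is equivalent to
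\begin{equation}\label{var}
v_j=\Sigma_{jj},\qquad\text{where }\Sigma=t\Sigma(t\rho)=(I+tK\rho)^{-1}tK .
\end{equation}
Let $\Psi(t,\eta)$ be the value at the solution of
\begin{equation}\label{func}
\sum_j\Big\{\Lambda_j(s_j,\tau_j)+g_j(\eta_j-s_j)-\frac12\tau_jg_j^2+\frac12\log(1+\rho_j\tau_j)\Big\}+\frac t2g'Kg-\frac12\log\det(I+tK\rho).
\end{equation}
Then $\Psi(1,0)=\Psi_n$. When $s,g,\tau,\rho$ are regarded as independent variables, \eqref{func} is stationary at the solution. For $s$ this is the definition of $g$, for $g$ it is the first equation of \eqref{EPt}, and for $\rho$ it is \eqref{var}. For $\tau$ it follows from $2\partial_\tau\Lambda_j=\partial_s^2\Lambda_j+g_j^2$ and $\partial_s^2\Lambda_j=-\rho_j/(1+\rho_j\tau_j)$. Consequently
\begin{equation}\label{env}
\nabla_\eta\Psi=g,\qquad\partial_t\Psi=\frac12g'Kg-\frac12\tr(KA_0),\qquad A_0:=\rho(I+tK\rho)^{-1}.
\end{equation}

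\begin{lem}\label{hess}
Let $A=-\nabla_\eta^2\Psi$. For all $t\in(0,1]$ and $\eta\in\R^n$:
\begin{itemize}
\item[(i)] both $A$ and $A_0$ lie between $0$ and $(B^{-1}I+tK)^{-1}$;
\item[(ii)] $|\tr\{K(A-A_0)\}|\le2L\Delta/t$.
\end{itemize}
\end{lem}

The third lemma concerns lag matrices. Let $z=(z_a)_{a\in\mathbb Z_N}$ have i.i.d.\ centered sub-Gaussian entries, and let $F$ be the unitary discrete Fourier matrix. For $a\in\R^N$ put
\[
C(a)=N^{-1/2}(a_{j-k})_{j,k\in\mathbb Z_N}=F^*\diag(Fa)F .
\]
A \emph{word} of length $m$ is a product of $m$ factors of two kinds. A \emph{circulant factor} is $C(w\circ z)$ or its transpose, with a nonrandom weight $w\in[0,1]^N$. A \emph{free factor} is $\diag(d)$ with $d\in[-1,1]^N$. Different factors may have different $w$ and $d$, and $\sup_d$ denotes the supremum over all free factors. For a matrix $M$, let $M^\circ$ be its off-diagonal part and let $|M|_q=(\sum_{j,k}|M_{jk}|^q)^{1/q}$.

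\begin{lem}\label{words}
For every $m\ge0$ there is a $c>0$ such that, for all large $N$ and all words $W$ of length at most $m$,
\[
E\Big[\sup_d\big(|W^\circ|_4^4+|WF|_4^4\big)\Big]\le N^{1-c}.
\]
\end{lem}

\subsection{Proof of Theorem \ref{bound}}
Put $U=e^\Psi$. By \eqref{env},
\begin{equation}\label{heat}
\partial_tU-\frac12\tr(K\nabla_\eta^2U)=rU,\qquad r(t,\eta)=\frac12\tr\{K(A-A_0)\}.
\end{equation}
Let $\vartheta\sim N(0,I_p)$, and define
\[
f(t)=E\big[U(t,\sqrt{1-t}\,\X\vartheta)\big],\qquad0<t\le1 .
\]
By Lemma \ref{hess} (i), $\Psi(t,\cdot)$ is concave and has a $B$-Lipschitz gradient. Thus $U$ and the derivatives in \eqref{heat} grow at most exponentially in $|\eta|$, locally uniformly in $t$. Differentiation under the expectation and Gaussian integration by parts give $f'(t)=E[rU]$. Hence
\begin{equation}\label{logf}
|(\log f)'(t)|\le\sup_\eta|r(t,\eta)| .
\end{equation}

We have $f(1)=e^{\Psi_n}$. To find $f(0+)$, note that $\Lambda_j$ and $\partial_s\Lambda_j$ extend continuously to $\tau=0$, with $\Lambda_j(s,0)=Y_js-b(s)$. Moreover $\tau_j\le tK_{jj}$ and $|\partial_s^2\Lambda_j|\le B$. Therefore $|g|\le C(1+|s|)$, with $C$ independent of $t\le1$. The first equation of \eqref{EPt} now gives $s\to\eta$ as $t\downarrow0$, and so
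\[
\Psi(t,\eta)\to\sum_j\{Y_j\eta_j-b(\eta_j)\}
\]
locally uniformly in $\eta$. The values $\Psi(t,0)$ and $\nabla_\eta\Psi(t,0)$ stay bounded, so concavity gives $\Psi(t,\eta)\le C(1+|\eta|)$. By dominated convergence, $f(0+)=\mm_n$.

By Lemma \ref{hess} (i),
\[
|r|\le\frac12\tr\{K(B^{-1}I+tK)^{-1}\}.
\]
The integral of the right-hand side over $(0,1)$ is $\frac12\log\det(I+BK)$. The right-hand side is also at most $Ln$. Together with Lemma \ref{hess} (ii) this gives $|r|\le L\min\{n,\Delta/t\}$, whose integral is $L\Delta\log(en/\Delta)$. Both bounds now follow from \eqref{logf}. \qed

\subsection{Proof of Theorem \ref{main}}
All $O_p$ and $o_p$ terms below are uniform in $\sigma$ and $D$.

\emph{Step 1: we show that $L=O_p(1)$, $\tr K^2=O_p(n)$ and}
\begin{equation}\label{off}
|\Sigma(D)^\circ|_4^4=o_p(n).
\end{equation}

In case (L), put $N=n+p-1$ and let $z$ consist of $Z_{2-p},\dots,Z_n$, indexed modulo $N$. Then $\bX_n/\sqrt N$ is a submatrix of $C(z)$, and $K_{jj}\le\bar\sigma^2|z|^2/n=O_p(1)$. The ordered singular values of $\X$ and of $D^{1/2}\X$ are at most a constant times those of $C(z)$. The latter are the numbers $|(Fz)_k|$, which are uniformly sub-Gaussian. Hence $\tr K^2$ and $\tr K^4$ are $O_p(n)$, and for some $a>0$,
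\[
\tr\exp(4a\X'D\X)=O_p(n).
\]
Given $\epsilon>0$, choose a polynomial $q$ such that $|(1+x)^{-1}-q(x)|\le\epsilon e^{ax}$ for $x\ge0$. This is possible because the polynomials multiplied by $e^{-ax}$ are dense in $C_0[0,\infty)$. Write
\[
\Sigma(D)=\Sigma_1+\Sigma_2,\qquad\Sigma_1=\X q(\X'D\X)\X' .
\]
H\"older's inequality for Schatten norms gives
\[
\|\Sigma_2\|_F\le\epsilon(\tr K^4)^{1/4}\{\tr\exp(4a\X'D\X)\}^{1/4}=\epsilon\,O_p(\sqrt n).
\]
The matrix $\Sigma_1$ is a fixed linear combination of the matrices $K(DK)^i$. After padding with zeros, each of these is a bounded multiple of a word: $D$, $\diag(\sigma_k^2)$ and the restriction to $n$ rows are bounded multiples of free factors. Thus $|\Sigma_1^\circ|_4^4=o_p(n)$ by Lemma \ref{words}. Since $|\Sigma_{jk}(D)|\le\max_lK_{ll}$, distinguishing which of the two summands is larger gives
\[
\Sigma_{jk}(D)^4\le16(\Sigma_1)_{jk}^4+4(\max_lK_{ll})^2(\Sigma_2)_{jk}^2 .
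\]
As $\epsilon$ is arbitrary, \eqref{off} follows.

In case (G), write $\bX_n=G\Gamma_n^{1/2}$, where $G$ has independent standard normal entries. For a suitable $C$, the event $\|G\|\le C\sqrt n$ has probability tending to one. On this event $\|K\|$ is bounded, and $G\mapsto\Sigma(D)$ is Lipschitz for the Frobenius norms with constant $O(n^{-1/2})$. For fixed $(\sigma,D)$ and $j\ne k$, the Sherman--Morrison formula gives
\[
|\Sigma_{jk}(D)|\le\Big|x_j'\Big(I+\sum_{l\ne j}D_{ll}x_lx_l'\Big)^{-1}x_k\Big|.
\]
Conditioning on all rows other than $x_j$ shows that $E|\Sigma(D)^\circ|_4^4=O(1)$. Gaussian concentration \cite{Led}, applied to a Lipschitz extension, yields
\[
P\big[|\Sigma(D)^\circ|_4>C'+u,\ \|G\|\le C\sqrt n\big]\le e^{-cnu^2}.
\]
On the same event, $(\sigma,D)\mapsto\Sigma(D)$ is Lipschitz from the maximum norm to the operator norm with a bounded constant. A net of mesh $1/n$ has $e^{O(n\log n)}$ points. Taking $u$ to be a large multiple of $\sqrt{\log n}$ gives
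\begin{equation}\label{offG}
|\Sigma(D)^\circ|_4^4=O_p(\log^2n).
\end{equation}

\emph{Step 2: the diagonal entries.}
Let $M=(X_{j,k}^2-EX_{j,k}^2)_{j,k}$. In both cases $E\tr(MM')^2=O(n^3)$. Indeed, in case (L), $M$ is a submatrix of a circulant whose eigenvalues have fourth moments $O(n^2)$. In case (G), its rows are independent and centered, with covariance $2\Gamma_n\circ\Gamma_n$, and its entries have bounded fourth moments. Hence $\|M\|=O_p(n^{3/4})$. The number $k_\sigma=EK_{jj}$ does not depend on $j$, and
\begin{equation}\label{diagK}
\sum_j(K_{jj}-k_\sigma)^2\le n^{-2}\|M\|^2p\bar\sigma^4=O_p(\sqrt n).
\end{equation}
The Cauchy--Schwarz inequality also gives
\begin{equation}\label{diagS}
\Sigma_{jj}(D)\ge\frac{K_{jj}^2}{K_{jj}+B(K^2)_{jj}}.
\end{equation}

\emph{Step 3: conclusion.}
Fix $\epsilon>0$. If $k_\sigma\le\epsilon$, the second bound of Theorem \ref{bound} is at most $B\tr K/2\le B\epsilon n/2+o_p(n)$.

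If $k_\sigma>\epsilon$, let $J$ be the set of $j$ with $K_{jj}\ge\epsilon/2$ and $(K^2)_{jj}\le\tr K^2/(\epsilon n)$. By \eqref{diagK}, $|J^c|\le\epsilon n+o_p(n)$. By \eqref{diagS}, $\max_{j\in J}\Sigma_{jj}(D)^{-1}=O_p(1)$. Thus \eqref{Delta} and \eqref{off} give $\Delta\le2\epsilon n+o_p(n)$, and we use the first bound of Theorem \ref{bound}. Letting $\epsilon\downarrow0$ proves that $\varepsilon_n=o_p(n)$.

Under the additional conditions in case (G), Gaussian concentration shows that $\min_jK_{jj}\ge\underline\sigma^2\min_j|X_j|^2/n$ is bounded away from zero with probability tending to one. The same then holds for $\Sigma_{jj}(D)\ge K_{jj}/(1+B\|K\|)$. Take $J=\{1,\dots,n\}$ in \eqref{Delta}. By \eqref{offG}, $\Delta=O_p(\sqrt n\log n)$, which gives the stated rate. \qed

\subsection{Proof of Proposition \ref{laplace}}
Constants in this proof do not depend on $\sigma\le1$. Put $u_j=X_j'\tilde\theta_n$, $D=\diag(b''(u_j))$ and $v_j=\Sigma_{jj}(D)$. Apply Jensen's inequality to the integral $\mm_n$, using the normal law with mean $\tilde\theta_n$ and covariance $(\Omega^{-1}+\bX_n'D\bX_n)^{-1}$. With $G\sim N(0,1)$, this gives
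\begin{align}
\log\mm_n-\mathcal L_n&\ge-\sum_j\Big\{E\,b(u_j+\sqrt{v_j}G)-b(u_j)-\frac12b''(u_j)v_j\Big\}\notag\\
&\ge-\frac18\sum_jb^{(4)}(u_j)v_j^2-C\sum_jv_j^3,\label{jensen}
\end{align}
because $b^{(6)}$ is bounded.

The following statements hold with probability tending to one. First, $\max_jK_{jj}\le C\sigma^2$ and $\tr K^2\le C\sigma^4n$. In case (L) the latter is the law of large numbers for the Gaussian Fourier coefficients. By \eqref{diagK} and \eqref{diagS}, at least half of the $v_j$ exceed $c\sigma^2$, and all of them are at most $C\sigma^2$. Next, put $\bar Y_j=Y_j-1/2$. Comparing the posterior density at its mode and at zero gives
\[
\sum_j\log\cosh(u_j/2)\le\bar Y'\bX_n\tilde\theta_n-\frac12\tilde\theta_n'\Omega^{-1}\tilde\theta_n\le\frac12\bar Y'K\bar Y\le C\sigma^2n,
\]
where the last step is Chebyshev's inequality. So at most $C\sigma^2n$ indices have $|u_j|>1$. Finally, $b^{(4)}=b''(1-6b'')$ is bounded and is less than $-1/30$ on $[-1,1]$. Hence \eqref{jensen} is at least $(c\sigma^4-C\sigma^6)n$. \qed

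\section{Supplementary Material}

\subsection{Proof of Lemma \ref{site}}
Write the tilted density as $e^{-V}$, so that $1/\tau\le V''\le1/\tau+B$. It satisfies the Poincar\'e inequality $\Var\psi\le\tau E(\psi')^2$ of Brascamp and Lieb \cite{BL}. We need the refinement
\begin{equation}\label{harge}
\Var f\le\tau(Ef')^2+\frac\tau2\Var f'
\end{equation}
from \cite{CFM,Har}, and we recall its proof for a polynomial $f$. Put $\psi(u)=e^{V(u)}\int_u^\infty(f-Ef)e^{-V}$. This function has polynomial growth and satisfies $V'\psi-\psi'=f-Ef$. Integration by parts gives both $\Var f=E[f'\psi]$ and $\Var f=E(\psi')^2+E[V''\psi^2]$. Therefore
\[
\Var f=2E[f'\psi]-E(\psi')^2-E[V''\psi^2]\le2E[f'\psi]-\frac{2\Var\psi+(E\psi)^2}{\tau}.
\]
Maximizing separately over the mean and the centered part of $\psi$ proves \eqref{harge}.

The covariance matrix of $(\xi,\xi^2/\sqrt2)$ is
\[
\mathcal C=\begin{pmatrix}1&\gamma/\sqrt2\\ \gamma/\sqrt2&\kappa+\gamma^2/2\end{pmatrix}.
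\]
It is positive definite, so $\kappa>0$. Applying \eqref{harge} to linear combinations of $\xi$ and $\xi^2/\sqrt2$ gives
\[
\mathcal C\preceq\frac\tau vI=\frac1{1-h}I .
\]
In particular, $h\ge0$. The quadratic form of $\mathcal C^{-1}$ at $(\alpha,\zeta/\sqrt2)$ is $\alpha^2+(\zeta-\gamma\alpha)^2/(2\kappa)$, which proves \eqref{s1}. The diagonal entries and the determinant of $(1-h)^{-1}I-\mathcal C$ are nonnegative, which proves \eqref{s2}.

The centered variable $\sqrt vV'(u)$ has covariances $1$ and $0$ with $\xi$ and $\xi^2/\sqrt2$, respectively. Projecting it on their centered span gives
\[
1+\frac{\gamma^2}{2\kappa}=(\mathcal C^{-1})_{11}\le vE(V')^2=vEV''\le1-h+Bv .
\]
This is \eqref{s3}, and it implies $\rho\le B$. \qed

\subsection{Proof of Theorem \ref{unique}}
We treat the more general system \eqref{EPt}.

\emph{Linearization.} Denote by a dot the derivative along a variation of $(s,\tau)$, and put, coordinatewise,
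\[
\alpha=\dot m/\sqrt v,\qquad\beta=v\dot\tau/\tau^2,\qquad\zeta=\dot v/v,\qquad\chi=v\dot\rho .
\]
We have $u-s=\sqrt v\,\xi+\tau g$ and $\dot s+g\dot\tau=\dot m-\tau\dot g$. Hence the derivative of the logarithm of the tilted density is, up to a constant,
\[
\{(1-h)\alpha-\sqrt v\,\dot g\}\,\xi+\beta\xi^2/2 .
\]
Its covariances with $\xi$ and $\xi^2$ are $\alpha$ and $\zeta$. These two identities and the derivative of $1/v=1/\tau+\rho$ give
\begin{equation}\label{lin}
\sqrt v\,\dot g=-h\alpha+\gamma\beta/2,\qquad\zeta=\gamma\alpha+\kappa\beta,\qquad\chi=\beta-\zeta .
\end{equation}

\emph{Reduction to a fixed point.} Fix $\tau\in(0,\infty)^n$. The map $s_j\mapsto m_j$ is a diffeomorphism of $\R$, since its derivative $v_j/\tau_j$ lies in $[(1+B\tau_j)^{-1},1]$. By \eqref{lin}, $g_j$ has derivative $-\rho_j\le0$ as a function of $m_j$. The first equation of \eqref{EPt} says that $m=\eta+\X\vartheta$, where $\vartheta=t\X'g(\eta+\X\vartheta)$. This is the first-order condition for a strongly convex function of $\vartheta$. So it has a unique solution, which is smooth in $(\tau,t,\eta)$.

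Insert the resulting $\rho$ into the right-hand side of the second equation of \eqref{EPt}, and call the result $\Phi(\tau)$. The solutions of \eqref{EPt} correspond to the fixed points of $\Phi$. Since $0\le\rho_j\le B$, the range of $\Phi$ lies in a compact box in $(0,\infty)^n$. Thus $\mathrm{id}-\Phi$ has Brouwer degree one at the origin on a slightly larger box. It suffices to show that
\begin{equation}\label{index}
\det(I-\nabla\Phi)>0\quad\text{at every fixed point.}
\end{equation}
The degree then equals the number of fixed points, and the implicit function theorem gives smoothness in $(t,\eta)$.

\emph{Proof of \eqref{index}.} At a fixed point put $R=R(t\rho)$ and $Q=R\circ R$. By \eqref{var}, $R=v^{-1/2}\Sigma v^{-1/2}$. The Schur product theorem gives
\begin{equation}\label{schur}
h^{1/2}Rh^{1/2}=\rho^{1/2}\Sigma\rho^{1/2}\prec I,\qquad h^{1/2}Qh^{1/2}=(h^{1/2}Rh^{1/2})\circ R\prec I .
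\end{equation}
Vary $\tau$, keeping the first equation of \eqref{EPt} satisfied. Then $\dot m=tK\dot g$, and \eqref{lin} gives $\alpha=R\gamma\beta/2$. Hence
\[
\chi=(I-T)\beta,\qquad T=\diag(\kappa)+\gamma R\gamma/2\succ0 .
\]
By the Sherman--Morrison formula, $\dot\Phi_j=-(\tau_j/v_j)^2\sum_{k\ne j}\Sigma_{jk}^2\dot\rho_k$. This reads $v\dot\Phi/\tau^2=-(Q-I)\chi$. So $I-\nabla\Phi$ is similar to
\[
I+(Q-I)(I-T)=\{I+Q(T^{-1}-I)\}T .
\]
By \eqref{s2}, we can write $\gamma_j=\sqrt{h_j}\,\tilde\gamma_j$ with $\kappa_j+\tilde\gamma_j^2/2\le(1-h_j)^{-1}$. The first part of \eqref{schur} then gives $T\preceq(I-h)^{-1}$. By the second part,
\[
I+Q^{1/2}(T^{-1}-I)Q^{1/2}\succeq I-Q^{1/2}hQ^{1/2}\succ0 .
\]
The left-hand side has the same determinant as $I+Q(T^{-1}-I)$, and \eqref{index} follows. \qed

\subsection{Proof of Lemma \ref{hess}}
Keep the notation $R$ and $Q$. For $e\in\R^n$, $\vartheta\in\R^p$ and $\chi\in\R^n$, set $\alpha=v^{-1/2}(e+\X\vartheta)$ and $\zeta=-Q\chi$, and define
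\begin{equation}\label{energy}
\mathcal E(e,\vartheta,\chi)=\frac{|\vartheta|^2}{t}+\sum_j\Big\{h_j\alpha_j^2+\frac{(\zeta_j-\gamma_j\alpha_j)^2}{2\kappa_j}\Big\}+\frac12\big(\chi'Q\chi-|\zeta|^2\big).
\end{equation}
By \eqref{s1} and \eqref{schur}, $\mathcal E\ge|\vartheta|^2/t+\chi'(Q-QhQ)\chi/2\ge0$. We claim that
\begin{equation}\label{minform}
e'Ae=\min_{\vartheta,\chi}\mathcal E(e,\vartheta,\chi),\qquad e'A_0e=\min_\vartheta\Big\{\frac{|\vartheta|^2}{t}+\sum_jh_j\alpha_j^2\Big\}.
\end{equation}
The second identity follows by completing the square.

For the first, differentiate the solution of \eqref{EPt} in the direction $\dot\eta=e$. Take $\vartheta=t\X'\dot g$ and $\chi=v\dot\rho$, which are linear in $e$. Then $\dot m=e+\X\vartheta$, and the derivative of \eqref{var} is $\dot v/v=-Q\chi$. Thus $\alpha$ and $\zeta$ have the same meaning as in \eqref{lin}. By \eqref{lin},
\[
\nabla_\vartheta\mathcal E=2\vartheta/t-2\X'\dot g=0,\qquad\nabla_\chi\mathcal E=Q(\chi-\beta+\zeta)=0,\qquad\nabla_e\mathcal E=-2\dot g .
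\]
Since $\mathcal E$ is a nonnegative quadratic form, this $(\vartheta,\chi)$ is a minimizer. By Euler's identity the minimum is $-e'\dot g=e'Ae$.

\emph{Proof of (i).} Nonnegativity follows from \eqref{minform}. Take $\chi=0$ and use \eqref{s3}. Both minima in \eqref{minform} are then at most
\[
\min_\vartheta\big\{|\vartheta|^2/t+B|e+\X\vartheta|^2\big\}=e'(B^{-1}I+tK)^{-1}e .
\]

\emph{Proof of (ii).} Since $(1-h_j)^{-1}=1+\rho_j\tau_j\le L$, \eqref{s2} gives $\kappa_j\le L$ and $\gamma_j^2\le2Lh_j$. Fix $0<\epsilon\le1/(2L)$. Let $\mathcal V$ be the span of the eigenvectors of $Q$ with eigenvalues outside $[1-\epsilon,1+\epsilon]$, and let $\nu(\epsilon)=\dim\mathcal V$. For $\chi\perp\mathcal V$,
\begin{equation}\label{near}
-\epsilon|\zeta|^2\le\chi'Q\chi-|\zeta|^2\le2\epsilon|\zeta|^2 .
\end{equation}

First take the minimizer $\vartheta$ for $e'A_0e$. For $e$ in a subspace of codimension at most $\nu(\epsilon)$, we have $\gamma\alpha\perp\mathcal V$. For such $e$ we can choose $\chi\perp\mathcal V$ with $\zeta=\gamma\alpha$. Then \eqref{minform} and \eqref{near} give
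\[
e'Ae\le e'A_0e+\epsilon|\gamma\alpha|^2\le(1+2L\epsilon)\,e'A_0e .
\]

Next take the minimizer $(\vartheta,\chi)$ for $e'Ae$ constructed above. For $e$ in a subspace of codimension at most $\nu(\epsilon)$, we have $\chi\perp\mathcal V$. The last term of \eqref{energy} is then at least $-\epsilon|\zeta-\gamma\alpha|^2-\epsilon|\gamma\alpha|^2$. Since $\epsilon\le1/(2\kappa_j)$,
\[
e'Ae\ge\frac{|\vartheta|^2}t+(1-2L\epsilon)\sum_jh_j\alpha_j^2\ge(1-2L\epsilon)\,e'A_0e .
\]

By (i), $t\X'A\X$ and $t\X'A_0\X$ lie between $0$ and $I$. Hence the eigenvalues of $t\X'(A-A_0)\X$ lie in $[-1,1]$. By the two preceding displays and the min--max principle, at most $\nu(\epsilon)$ of them exceed $2L\epsilon$, and at most $\nu(\epsilon)$ are below $-2L\epsilon$. So the sum of the positive eigenvalues and the absolute sum of the negative ones are each at most
\[
2L\int_0^{1/(2L)}\nu(\epsilon)\,d\epsilon\le2L\sum_i\min\{1,|\lambda_i(Q)-1|\}\le2L\Delta .
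\]
The trace of this matrix is $t\tr\{K(A-A_0)\}$, and (ii) follows. \qed

\subsection{Proof of Lemma \ref{words}}
A direct union bound is not available, since the free factors have at least as many coordinates as $z$. We first reduce the supremum to a much smaller set.

We use the inequalities $|M|_4^4\le\|M\|^2\|M\|_F^2\le N\|M\|^4$ and $\|M_1\circ M_2\|\le\|M_1\|\|M_2\|$. For the boundedly many weights $w$ under consideration, let $\mathcal G$ be the event that $\max_a|z_a|\le\log N$ and $\|C(w\circ z)\|\le\log N$. Uniformly in the weights, $P[\mathcal G^c]$ decays faster than every power of $N$. All quantities below are polynomially bounded in $N$ and $\max_a|z_a|$, so $\mathcal G^c$ is negligible in every expectation. On $\mathcal G$, each word that occurs has norm at most $N^{o(1)}$.

We argue by induction on $m$. The case $m=0$ holds because $I^\circ=0$ and $|F|_4^4=1$. Let $W$ have length $m\ge1$. To treat the two terms together, let $U=I$ or $U=F$. Let $\mathcal I$ be the set of off-diagonal pairs in the first case and the set of all pairs in the second, and write $|M|_*^4=\sum_{\mathcal I}|M_{jk}|^4$.

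Make four copies of $WU$. In these copies replace each factor by $\diag(a_i)$, $C(a_i)$ or $C(a_i)'$, according to its kind, with its own argument $a_i\in\R^N$. Call the resulting matrices $M^{(1)},\dots,M^{(4)}$, and define the nonrandom multilinear form
\[
f(a_1,\dots,a_{4m})=\operatorname{Re}\sum_{(j,k)\in\mathcal I}M^{(1)}_{jk}\overline{M^{(2)}_{jk}}M^{(3)}_{jk}\overline{M^{(4)}_{jk}} .
\]
A point is \emph{admissible} if its free arguments lie in $[-1,1]^N$ and its circulant arguments have the form $w_i\circ z$ with $w_i\in[0,1]^N$.

\emph{Step 1: second derivatives.} Let $a_i$ be a free argument and $a_{i'}$ any other argument. Let $H$ be the $N\times N$ matrix $\partial^2f/\partial a_i\partial a_{i'}$. We show that there is a $c_1>0$ such that, at admissible points and uniformly in the nonrandom weights,
\begin{equation}\label{slice}
E\sup_d\|H\|_F^2\le N^{1-c_1}.
\end{equation}
It suffices to bound the derivative of the complex sum. There are three cases.

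(a) \emph{The two arguments are in the same copy, and $a_{i'}$ is circulant.} Make the unitary change of variable $a_{i'}\mapsto Fa_{i'}$, so that both arguments enter through diagonal matrices. Up to transposition and conjugation, $H$ then has entries $V_{ll'}S_{l'l}$. Here $V$ is the subword between the two factors, multiplied on one side by $F$ or $F^*$. The matrix $S$ collects the rest of the expression, and $\|S\|\le N^{o(1)}$. Thus
\[
\|H\|_F^2\le|V|_4^2|S|_4^2\le N^{1/2+o(1)}|V|_4^2 .
\]
The induction hypothesis applies to $|V|_4$, because words are real and their transposes are words.

(b) \emph{The two arguments are in the same copy, and both are free.} Write that copy as $W_1\diag(a_i)V\diag(a_{i'})W_2U$, exchanging $i$ and $i'$ if needed. Let $\Pi$ be the entrywise product of the other three copies, suitably conjugated and restricted to $\mathcal I$. Then $\|\Pi\|\le N^{o(1)}$ and $|\Pi|_{4/3}\le N^{3/4+o(1)}$. Up to conjugation, $H_{ll'}=V_{ll'}S_{l'l}$ with $S=W_2U\Pi'W_1$. The off-diagonal part of $H$ is bounded as in (a), using $|V^\circ|_4$. The diagonal part has squared norm at most $N^{o(1)}\sum_l|S_{ll}|$, and H\"older's inequality gives
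\[
\sum_l|S_{ll}|\le2\sup_{d\in[-1,1]^N}|\tr\{\diag(d)S\}|\le N^{3/4+o(1)}\sup_d|W_1\diag(d)W_2U|_* .
\]
The word $W_1\diag(d)W_2$ is shorter than $W$, so the induction hypothesis applies.

(c) \emph{The two arguments are in different copies.} Write the copy containing $a_i$ as $W_1\diag(a_i)W_2U$. The other copy is a linear function of $a_{i'}$, with norm at most $N^{o(1)}$ from the Euclidean norm to the Frobenius norm. Let $\Pi$ be the entrywise product of the two remaining copies, and let $S_1$ and $S_2$ be the entrywise squared moduli of $W_1$ and $W_2U$. Then
\[
\|H\|_F^2\le N^{o(1)}\sum_{\mathcal I}|\Pi_{jk}|^2(S_1S_2)_{jk}\le N^{1/2+o(1)}\Big\{\sum_{\mathcal I}(S_1S_2)_{jk}^2\Big\}^{1/2}.
\]
Both $S_1$ and $S_2$ have norm at most $N^{o(1)}$. If $U=F$, the last factor is at most $N^{o(1)}|W_2F|_4^2$. If $U=I$, the product of the diagonal parts of $S_1$ and $S_2$ vanishes on $\mathcal I$, so the last factor is at most $N^{o(1)}(|W_1^\circ|_4^2+|W_2^\circ|_4^2)$.

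In each case the induction hypothesis and Jensen's inequality give \eqref{slice}. We may take $c_1\le1$.

\emph{Step 2: reduction to a small set.} Put $c_2=c_1/(20m)$ and $\delta=N^{-c_2}$. Start with the admissible point $a$ at which all four copies equal $WU$, with free factors chosen measurably to maximize $|WU|_*$. Then $f(a)=\sup_d|WU|_*^4$.

Fix a free index $i$. For each $i'\ne i$, replace $a_{i'}$ by $\delta^{-1}\omega_{i'}\circ a_{i'}$, where $\omega_{i'}$ has fresh independent Bernoulli$(\delta)$ entries. Call the resulting point $\tilde a$. Make these replacements one at a time. The gradient $\nabla_if$ is linear in $a_{i'}$, with matrix $H$. So one replacement changes it by a vector whose conditional mean square is at most $\delta^{-1}|a_{i'}|_\infty^2\|H\|_F^2$. After the factors $\delta^{-1}$ are taken out by multilinearity, each intermediate point is admissible, with weights independent of $z$. Thus \eqref{slice} gives
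\[
E|\nabla_if(a)-\nabla_if(\tilde a)|^2\le\delta^{-8m}N^{1-c_1+o(1)}.
\]

Truncate the entries of $\tilde a$ to $[-N,N]$ and round them to multiples of $N^{-C}$, obtaining $\hat a$. For a large constant $C=C(m)$, this changes the gradient negligibly. Hence the expected $\ell^1$ distance between $\nabla_if(a)$ and $\nabla_if(\hat a)$ is at most $N^{1-c_1/4}$.

Now return to $a$ and replace only $a_i$ by the vector of signs of $\nabla_if(\hat a)$. Since $f$ is linear in $a_i$, its value decreases by at most twice that $\ell^1$ distance. The new $a_i$ is determined by the sampled entries of $\hat a$. Outside an event of negligible probability there are $O(\delta N)$ of these. So the new $a_i$ belongs to a set of size $\exp\{O(\delta N\log N)\}$ that depends only on the Bernoulli vectors.

Repeat this operation for each free index, with fresh Bernoulli vectors each time. The circulant arguments of $a$ are never changed. At the end, H\"older's inequality bounds $f$ by the largest of the four numbers $|M^{(k)}|_*^4$. We obtain a random set $\mathcal D$ of choices of the free factors, independent of $z$, such that
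\begin{equation}\label{small}
\log|\mathcal D|\le N^{1-c_2+o(1)},\qquad E\sup_d|WU|_*^4\le E\max_{d\in\mathcal D}|WU|_*^4+O(N^{1-c_1/4}).
\end{equation}

\emph{Step 3: fixed free factors.} We claim that $E|WU|_*^4=O(1)$, uniformly in nonrandom $d$. If $W$ has $r$ circulant factors, then
\[
W_{jk}=N^{-r/2}\sum_{l\in\mathbb Z_N^r:\ \pm l_1\pm\dots\pm l_r=j-k}c_{j,l}\,z_{l_1}\cdots z_{l_r},\qquad|c_{j,l}|\le1,
\]
with signs fixed by the word. In a fourth moment, a term vanishes unless each index value occurs at least twice. There are $O(N^{2r})$ such choices of the $4r$ indices. For $U=F$, each entry carries an additional factor $N^{-1/2}$, so its fourth moment is $O(N^{-2})$, as required.

For $U=I$, fix $j$ and sum over $k\ne j$. The four signed sums must then be equal and nonzero. Choices with fewer than $2r$ distinct values number $O(N^{2r-1})$. For a perfect pairing of the indices, the first signed sum must depend on some variable, since it is nonzero. That variable occurs in at most two of the four sums. Equating the first sum with one that does not contain the variable leaves at most two values for it. Again there are $O(N^{2r-1})$ choices. Thus $\sum_{k\ne j}EW_{jk}^4=O(1/N)$, which proves the claim.

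Consequently, for a constant $C$, the set $\mathcal A=\mathcal G\cap\{|WU|_*\le C\}$ has probability at least $1/2$. If two points of $\mathcal G$ differ in at most $k$ coordinates, the corresponding matrices $WU$ differ by a matrix $M$ with $|M|_4^4\le\|M\|^2\|M\|_F^2\le kN^{o(1)}$. For a product measure, the probability of lying at Hamming distance at least $k$ from $\mathcal A$ is at most $e^{-k^2/N}/P[\mathcal A]$; see \cite{Led}. Taking $k=N^{1-c_2/3}$ gives, for large $N$,
\[
P\big[\mathcal G\cap\{|WU|_*^4>N^{1-c_2/4}\}\big]\le2\exp(-N^{1-2c_2/3}).
\]
This permits a union bound over $\mathcal D$. Together with \eqref{small}, it completes the induction. \qed

\end{document}
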